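# Sharp First-Order Error Bounds for Reverse Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girsanov's theorem bounds the KL error of a diffusion sampler by half the squared $L^2$ norm of its denoising error, taken over the signal-to-noise ratio. We prove the first-order counterpart: the square root of the relative Fisher divergence of the output is at most the $L^1$ norm of a monotone envelope of the same error. The bound holds in every dimension and for every smooth convex noising potential. It needs no quantitative condition on the data and no derivative of the error, and its constant is optimal. Errors are measured along the sampler's trajectory, and we show that the training error cannot replace them. A finite-scale version covers singular data and mixtures with wrong weights. The method also determines how much other samplers amplify a uniform error. Over $N$ steps, the factor is $\log N$ for Ornstein–Uhlenbeck noise and $N$ for critically damped noise. Over $n$ tokens, it is $\log n$ for masked diffusion and $\sqrt n$ for left-to-right decoding.

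## 1 Introduction

A diffusion sampler approximately undoes a noising process that starts at a data law $\rho_0$. It begins from the wrong law and makes a new error at every step. The standard analysis adds these errors in KL divergence, so it says nothing about total variation once their sum exceeds a few nats. Stochastic samplers are nevertheless observed to repair earlier mistakes (Karras et al., 2022).

Chen, Jiang and Wang (2026) proposed to explain this through the relative Fisher divergence
$$\mathcal F(p\,\|\,q)=\mathbb E_p\Big\|\nabla\log\frac pq\Big\|^2 ,$$
which sees the local shape of a law and is insensitive to the weights of separated modes. They showed that the exact reverse SDE contracts $\mathcal F$ at a rate that depends only on the noising process. This handles one error followed by a perfect sampler. It does not handle a sampler that keeps making errors, because $\mathcal F$ has no triangle inequality and a small drift error can have a large derivative. Their bounds for discrete samplers are therefore time averages, which do not control the output.

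We determine how errors at all noise levels affect the output. Take Ornstein–Uhlenbeck (OU) noise with horizon $T$ and initial KL error $H_0$. Let $D(\gamma)$ be a nonincreasing bound on the root-mean-square error of the denoiser at signal-to-noise ratio $\gamma$, evaluated along the sampler. The output law $\hat p$ of the reverse SDE satisfies
$$\mathrm{KL}(\hat p\,\|\,\rho_0)\le H_0+\frac12\int_0^\infty D(\gamma)^2\,d\gamma,\qquad 
\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}\le\sqrt{\frac{2H_0}{e^{2T}-1}}+\int_0^\infty D(\gamma)\,d\gamma. \tag{1.1}$$
The first inequality is Girsanov's. The second is the continuous-time form of our main theorem.

The proof conditions the sampler on its own output. Given its output, the exact sampler is the noising process started from a point, so the data disappear from the problem. The same step works for any Markov noising process. Table 1 lists the resulting rates.

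| Sampler | KL error per step | Worst first-order error of the output |
|---|---|---|
| Reverse OU, $N$ steps on $[0,1]$ | $\varepsilon^2/N$ | $\varepsilon\log N$ |
| Critically damped reverse, $N$ steps on $[0,1]$ | $\varepsilon^2/N$ | $\varepsilon N$ |
| Masked diffusion, $n$ tokens | $\varepsilon^2$ | $\min\{1,\varepsilon\log n\}$ |
| Left-to-right decoding, $n$ tokens | $\varepsilon^2$ | $\min\{1,\varepsilon\sqrt n\}$ |

*Table 1: Matching upper and lower bounds, up to universal constants (Corollary 5.2 and Theorem 6.2). The first two rows measure $\sqrt{\mathcal F}$ with an exact last step. The last two measure the error in the law of one token given all the others.*

**Why the $L^1$ norm?** Suppose the data have modes of unit width at distance $R\gg1$. Let the denoiser be wrong by order $R$ for $\gamma\le\delta/R$ and correct afterwards. This contributes order $\delta R$ to the KL bound, and the mode weights can be entirely wrong. It contributes only order $\delta$ to the second bound in (1.1). The first-order bound thus stays informative when the sampler is far from the data in total variation.

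### 1.1 Related work

**Error accumulation in diffusion models.** The $L^2$ bound underlies most convergence theory (Verdú, 2010; S. Chen et al., 2023). Strasman et al. (2026) prove forgetting by Harris' theorem for dissipative data. They measure errors along the sampler, as we do, and their constants depend on the data and the dimension. Giapitzakis et al. (2026) improve the path-space bound under a Poincaré inequality, and for statistics that do not distinguish modes. They need only the training error, but their bound keeps a remainder $\varepsilon^2T$ of the size of the path KL divergence. Theorem 3.4 has no such remainder.

**Fisher-divergence guarantees.** Balasubramanian et al. (2022) introduced $\mathcal F$ as a stationarity criterion for sampling, and Wibisono (2025) studied its contraction along diffusions. Chewi and Wibisono (2026, Lemma 1) bound $\mathcal F$ after one exact reverse Gaussian step by the drop in KL. This gives the first term in our bound. They identify the propagation of inexact steps as an obstacle, and avoid it by using Rényi guarantees and extra smoothing. Cheng et al. (2023) relate small $\mathcal F$ to mixing within modes. We know of no earlier bound on the Fisher divergence of the output that allows errors at all noise levels and is uniform in the data.

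**Discrete models.** Masked diffusion amounts to decoding in random order (Austin et al., 2021; Hoogeboom et al., 2022). Zhang et al. (2026) study how the order affects the KL error. Our criterion is a Hellinger form of the local stationarity of Liu et al. (2024).

**Tools.** Splitting a path entropy into endpoints and bridges is standard for the Schrödinger problem (Léonard, 2014). We combine it with the local hypercontractivity of Bakry, Bolley and Gentil (2012), dualized as in Carlen and Cordero-Erausquin (2009). The logarithms in Table 1 parallel the one paid by the last iterate of stochastic gradient descent (Shamir and Zhang, 2013; Harvey et al., 2019).

### 1.2 Contributions and paper organization

**A sharp bound for arbitrary samplers.** Theorem 3.2 bounds the Fisher divergence of the output by the KL errors of the individual steps. Only the last step has to be accurate in Fisher divergence. For Gaussian noise and an exact last step, the bound equals the worst case on every grid. Theorem 3.4 gives a version at each finite scale for all data.

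**The role of the noising process.** Critically damped noise amplifies errors polynomially, although its exact reverse flow is contractive. Random masking amplifies them logarithmically. A model with small per-token error therefore has accurate single-token conditionals when decoded in random order, and the same model can fail when decoded from left to right.

**Organization.** Section 2 gives the setting and the conditioning identity. Section 3 contains the main theorems, and Section 4 applies them to DDPM. Sections 5 and 6 treat critically damped and masked diffusion. Appendices A–E contain the proofs for Sections 2–6.

## 2 Setting: inexact samplers and two first-order criteria

**Noising chains and samplers.** A *noising chain* is a Markov chain $X_0,\dots,X_N$ on Polish spaces with $X_0\sim\rho_0$. Write $Q_j(x,\cdot)$ for the law of $X_j$ given $X_0=x$. A *sampler* is any random sequence $Y_N,\dots,Y_0$, generated in this order and not necessarily Markov. Its output law is $\hat p=\mathrm{Law}(Y_0)$. Its *step errors* are
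$$\kappa_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_{k-1}\mid Y_k,\dots,Y_N)\,\big\|\,\mathrm{Law}(X_{k-1}\mid X_k=Y_k)\big),\qquad 1\le k\le N .$$
They include both discretization and score error. We count the initialization as step $N+1$ and set
$$\kappa_{N+1}=H_0=\mathrm{KL}(\mathrm{Law}(Y_N)\,\|\,\mathrm{Law}(X_N)),\qquad K_n=\sum_{k\le n}\kappa_k .$$
All $\kappa_k$ are assumed finite. They need not be small.

**Criteria.** Besides $\mathcal F$, we use a criterion that needs no densities. Let $d_H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $\mathrm{TV}\le d_H\le\sqrt{\mathrm{KL}}$. For a prior $p$ on $X_0$, let $p(\cdot\mid y)$ be the posterior given $X_j=y$. The *local divergence at level $j$* is defined by
$$\mathcal L_j(p\,\|\,\rho_0)^2=\mathbb E_{y\sim pQ_j}\,d_H\big(p(\cdot\mid y),\rho_0(\cdot\mid y)\big)^2 .$$
For Gaussian noise, it compares the two laws inside a random Gaussian window, after normalizing each to have mass one there.

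### 2.1 Conditioning on the output

The following quantities measure how far the trajectory is from a noised version of its own output:
$$J_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_j\mid Y_0)\,\|\,Q_j(Y_0,\cdot)\big),$$
$$\beta_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_{k-1}\mid Y_0,Y_k,\dots,Y_N)\,\big\|\,\mathrm{Law}(X_{k-1}\mid X_0=Y_0,X_k=Y_k)\big),\qquad 2\le k\le N.$$
Put $\beta_{N+1}=J_N$. None of the reference laws in these definitions depends on $\rho_0$.

**Lemma 2.1 (Conditioning identity).** *For $1\le n\le N+1$,*
$$K_n=\sum_{k=2}^n\beta_k+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_0\mid Y_n,\dots,Y_N)\,\|\,\mathrm{Law}(X_0\mid X_n=Y_n)\big).$$
*For $n=N+1$ the last term means $\mathrm{KL}(\hat p\,\|\,\rho_0)$.*

In particular $\sum_{k=2}^n\beta_k\le K_n$ for every $n$. Conditioning can move error toward high noise levels, but never toward low ones.

**Lemma 2.2 (Local divergence).** *Let $\eta_j^2=\mathbb E\,d_H(\mathrm{Law}(Y_j\mid Y_0),Q_j(Y_0,\cdot))^2\le J_j$. Then*
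$$\mathcal L_j(\hat p\,\|\,\rho_0)\le\sqrt2\,\big(\eta_j+\sqrt{K_j}\big).$$

## 3 Sharp stationarity bounds for the overdamped reverse

Consider the forward diffusion $dZ_s=-\nabla U(Z_s)\,ds+\sqrt2\,dW_s$ on $\mathbb R^d$, with semigroup $P_s$ and marginals $\rho_s$. Fix any grid $0=s_0<\dots<s_N=T$ and let $X_k=Z_{s_k}$.

**Assumption 3.1 (Convex noising potential).** $U$ is smooth and $\nabla^2U\succeq mI_d$ for some $m\ge0$.

Define
$$\gamma(s)=\frac m{e^{2ms}-1},\qquad \gamma_k=\gamma(s_k),\qquad\gamma_{N+1}=0,\qquad\Delta_k=\gamma_{k-1}-\gamma_k\quad(2\le k\le N+1).$$
Expressions at $m=0$ are understood as limits. For $U=\frac m2\|x\|^2$, the function $\gamma$ is the signal-to-noise ratio.

An *error profile above level $j$* is a sequence
$$0\le D_{j+1}\le\dots\le D_{N+1}\qquad\text{with}\qquad\kappa_k\le\tfrac12D_k^2\Delta_k .\tag{3.1}$$
Every sampler has one, namely the running maximum of $\sqrt{2\kappa_k/\Delta_k}$. For Gaussian noise, $D_k$ plays the role of the denoising error. The smallest choice of the last entry gives $D_{N+1}\Delta_{N+1}=\max\{D_N\gamma_N,\sqrt{2\gamma_NH_0}\}$.

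A KL bound cannot control the gradient of the final transition density. For that one step we use
$$\mathcal F_{\rm last}=\mathbb E\,\mathcal F\big(\mathrm{Law}(Y_0\mid Y_1,\dots,Y_N)\,\|\,\mathrm{Law}(X_0\mid X_1=Y_1)\big).$$

**Theorem 3.2 (Fisher divergence of the output).** *Suppose Assumption 3.1 holds and $\rho_0$ has a positive $C^1$ density. For every sampler and every error profile above level $1$,*
$$\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}\;\le\;\sum_{k=2}^{N+1}D_k\Delta_k+\sqrt{2\gamma_1\kappa_1}+\sqrt{\mathcal F_{\rm last}} .\tag{3.2}$$
*The bound is sharp. Let $U=\frac m2\|x\|^2$, and fix any grid and any nonnegative nondecreasing sequence $(D_k)$. Over Gaussian data and samplers with this profile and an exact last step, the supremum of the left side equals $\sum_kD_k\Delta_k$.*

Refining the grid gives (1.1).

**Corollary 3.3 (Continuous time).** *In the setting of Theorem 3.2, suppose the exact reverse SDE is well posed. Let $\hat p$ be the law at time $T$ of a solution of*
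$$d\hat Y_t=\big[\nabla U(\hat Y_t)+2\nabla\log\rho_{T-t}(\hat Y_t)+2e_{T-t}\big]dt+\sqrt2\,dB_t,$$
*where $t\mapsto e_{T-t}$ is progressively measurable and $H_0=\mathrm{KL}(\mathrm{Law}(\hat Y_0)\,\|\,\rho_T)$. Let $D$ be nonincreasing on $(0,\infty)$ with*
$$\frac{2\sinh(ms)}m\big(\mathbb E\|e_s\|^2\big)^{1/2}\le D(\gamma(s)),\qquad0<s\le T .$$
*Then*
$$\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}\le\sqrt{2\gamma(T)H_0}+\int_0^\infty D(\gamma)\,d\gamma .$$

For OU noise, Tweedie's formula shows that $2\sinh(s)\,e_s$ is the error of the denoiser. The term $e$ may also be added on purpose, as in guidance. Its norm can then be estimated by running the sampler.

The next theorem makes no assumption on the data. It applies, for example, to empirical measures and to laws on manifolds.

**Theorem 3.4 (Every scale, and accuracy up to mode weights).** *Suppose Assumption 3.1 holds. Let $\rho_0$ be any probability measure, let $1\le j\le N$, and take an error profile above level $j$. Then*
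$$\mathcal L_j(\hat p\,\|\,\rho_0)\le B_j:=\frac1{\sqrt{\gamma_j}}\sum_{k>j}D_k\Delta_k+2\sqrt{2K_j}.$$
*Suppose also that $\rho_0=\int\rho^\theta\,w(d\theta)$, where each component satisfies the Poincaré inequality $\mathrm{Var}_{\rho^\theta}f\le\sigma^2\,\mathbb E_{\rho^\theta}\|\nabla f\|^2$. Then some probability measure $w'\ll w$ satisfies*
$$d_H\Big(\hat p,\int\rho^\theta\,w'(d\theta)\Big)\le\sqrt{1+\sigma^2\gamma_j}\;B_j .$$

**Remark 3.5 (Shape of the bound).** Choose $j$ with $\gamma_j\approx\sigma^{-2}$. In the notation of (1.1), the distance to a reweighted mixture is at most of order
$$\sigma\int_0^{\sigma^{-2}}D\,d\gamma+\Big(\int_{\sigma^{-2}}^\infty D^2\,d\gamma\Big)^{1/2}.$$
Errors made when the noise is narrower than a mode count as they do in Girsanov's bound. Earlier errors are discounted. The number, weights and separation of the components play no role.

## 4 Last-iterate stationarity of the discretized overdamped reverse

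Take OU noise, so $m=1$, and the grid $s_k=kh$. Write $\mathsf s_k=\nabla\log\rho_{s_k}$, and let $\hat{\mathsf s}_k$ be any measurable estimate. We use the DDPM update (Ho et al., 2020) with noise variance $e^{2h}-1$:
$$Y_{k-1}=e^hY_k+2\sinh(h)\,\hat{\mathsf s}_k(Y_k)+\sqrt{e^{2h}-1}\;\zeta_k,\qquad\zeta_k\sim N(0,I_d)\ \text{independent}.\tag{4.1}$$
Let $\varepsilon_k^2=\max_{1\le l\le\min\{k,N\}}\mathbb E\|\hat{\mathsf s}_l(Y_l)-\mathsf s_l(Y_l)\|^2$.

**Theorem 4.1 (Output of DDPM).** *If $\mathsf s_0,\dots,\mathsf s_N$ are $L$-Lipschitz and $h\le1/(10(1+L))$, then*
$$\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}\lesssim\sqrt{\frac{H_0}{e^{2T}-1}}+\sum_{k=1}^\infty\frac{h\,(\varepsilon_k+L\sqrt{dh})}{\sinh(kh)} .$$
*In particular,*
$$\mathcal F(\hat p\,\|\,\rho_0)\lesssim \frac{H_0}{e^{2T}-1}+(\varepsilon_N^2+L^2dh)\log^2\frac1h .$$

**Remark 4.2 (Comparison with the averaged bound).** For sub-Gaussian data, Theorem 4.5 of Chen, Jiang and Wang (2026) bounds the time average of $\mathcal F$ by order $H_0/T+L^2dh+O(h^2)$. Reaching $\delta^2$ this way takes order $\delta^{-4}$ steps. Theorem 4.1 concerns the output and needs order $\delta^{-2}$ steps, up to logarithms. Their integrator is (4.1) with $\hat{\mathsf s}_k=(1+\tanh(h/2))\mathsf s_k$. Under their hypotheses, their Lemma C.8 gives $\varepsilon_N=O(h)$, so it is covered as well.

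The errors $\varepsilon_k$ are averages under the sampler's law. No algorithm has a similar guarantee in terms of the mean-square error under $\rho_s$.

**Proposition 4.3 (The training error is not enough).** *For every $R>0$, there are two laws $\rho_0^\pm$ on $\mathbb R$, with $1$-Lipschitz scores at all times, and a single estimate $\hat{\mathsf s}$ such that*
$$\sup_{s\ge0}\mathbb E_{\rho^\pm_s}|\hat{\mathsf s}_s-\nabla\log\rho_s^\pm|^2\le3,\qquad\text{while}\qquad\max_\pm\mathcal F(p\,\|\,\rho_0^\pm)\ge R^2\quad\text{for every law }p.$$

**Remark 4.4 (Gaussian tails are enough).** Suppose $\mathbb E_{\rho_{s_k}}\exp(\|\hat{\mathsf s}_k-\mathsf s_k\|^2/\varepsilon^2)\le2$ for all $k$, and $\varepsilon^2T\le1$. Then Theorem 4.1 applies with $\varepsilon_N^2\lesssim\varepsilon^2(1+H_0+L^2dhT)$. Appendix C gives the argument.

## 5 Error amplification in the critically damped reverse

The critically damped process of Dockhorn et al. (2022) is $dZ_s=-CZ_s\,ds+2E\,dW_s$ on $\mathbb R^{2d}$. Its signal-to-noise ratio is a matrix $\Gamma(s)$, where
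$$C=\begin{pmatrix}0&-I_d\\I_d&2I_d\end{pmatrix},\qquad E=\begin{pmatrix}0\\I_d\end{pmatrix},\qquad\Gamma(s)=\Big(4\int_0^se^{rC}EE^\top e^{rC^\top}dr\Big)^{-1}.$$
In this section put $\Gamma_k=\Gamma(s_k)$, $\Gamma_{N+1}=0$, $\Delta_k=\|\Gamma_{k-1}-\Gamma_k\|_{\rm op}$ and $\gamma_1=\sum_{k\ge2}\Delta_k$. Error profiles are again defined by (3.1).

**Theorem 5.1 (Fisher divergence of the output, underdamped).** *With these definitions, (3.2) holds for the full phase-space Fisher divergence, for every sampler and every positive $C^1$ density $\rho_0$ on $\mathbb R^{2d}$. For any grid and profile, the supremum of the left side over Gaussian data and samplers with an exact last step is at least $\frac12\sum_kD_k\Delta_k$.*

A score error of size $\varepsilon$ costs order $\varepsilon^2h$ in a step of length $h$. The two noising processes respond to it differently.

**Corollary 5.2 (Logarithmic versus linear amplification).** *Let $s_k=k/N$ with $N\ge2$. Consider all positive $C^1$ data densities, and all samplers with an exact last step, $H_0\le\varepsilon^2$ and $\kappa_k\le\varepsilon^2/N$ for $2\le k\le N$. Then*
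$$\sup\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}\asymp\varepsilon\log N\quad\text{(OU)},\qquad\sup\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}\asymp\varepsilon N\quad\text{(critically damped)}.$$

## 6 Stationarity of masked diffusion

Let $\rho_0$ be any law on sequences of $n$ tokens from a finite alphabet. At each of $N=n$ steps, the noising chain masks a uniformly chosen visible position. An exact reverse step chooses a masked position uniformly and draws its token from $\rho_0$ given the visible tokens. If the sampler also chooses positions uniformly, $\kappa_k$ is its expected per-token KL error when $k$ positions are masked. Here
$$\mathcal L_1(\hat p\,\|\,\rho_0)^2=\frac1n\sum_{i=1}^n\mathbb E_{x\sim\hat p}\,d_H\big(\hat p(\cdot\mid x_{-i}),\rho_0(\cdot\mid x_{-i})\big)^2 .$$
By (A.3), this is within a factor of two of the Dirichlet form of $\sqrt{\hat p/\rho_0}$ for Glauber dynamics. It is therefore a discrete Fisher divergence.

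**Theorem 6.1 (Single-token conditionals of the output).** *Let $k_j=\min\{2^j,n\}$. For every $\rho_0$ and every sampler,*
$$\mathcal L_1(\hat p\,\|\,\rho_0)\le2\sum_{j=0}^{\lceil\log_2n\rceil}\Big(\frac1{k_j}\sum_{k\le k_j}\kappa_k\Big)^{1/2}.$$

A *model* gives a token distribution for each masked position in each context of positive probability. Call it *$\varepsilon$-accurate* if the KL divergence of each such distribution from the true conditional is at most $\varepsilon^2$.

**Theorem 6.2 (Random order versus left to right).** *Let $n\ge3$ be odd and $0<\varepsilon\le1$. Over all data on $\{0,1\}^n$ and all $\varepsilon$-accurate models,*
$$\sup\mathcal L_1(\hat p\,\|\,\rho_0)\asymp\begin{cases}\min\{1,\varepsilon\log n\}&\text{for decoding in uniformly random order},\\ \min\{1,\varepsilon\sqrt n\}&\text{for decoding from left to right}.\end{cases}$$

Random order thus gives a nontrivial guarantee up to a total KL error of order $n/\log^2n$. Left-to-right decoding can already fail at total error of order one.

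## 7 Conclusion

The worst-case first-order error of a reverse sampler is determined by its step errors and by the noising process. For Gaussian noise it is the $L^1$ norm of the error profile. Errors made at high noise can change the weights of the modes, while their effect on the shape of each mode is discounted.

Three limits remain. Errors must be controlled where the sampler goes, and Proposition 4.3 shows that some condition beyond the training loss is necessary. The rate in Theorem 4.1 ignores cancellations in the discretization error, and we do not claim it is optimal. Finally, we do not settle the question of Chen, Jiang and Wang (2026) about their kinetic integrator. Corollary 5.2 indicates that this needs more than the sizes of its step errors.

## Standing conventions for the appendices

*Fisher divergence.* For a positive $C^1$ density $q$, we define $\sqrt{\mathcal F(p\,\|\,q)}$ as the least $M\in[0,\infty]$ such that
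$$\big|\mathbb E_p[\nabla\cdot\varphi+\varphi\cdot\nabla\log q]\big|\le M\|\varphi\|_{L^2(p)}\qquad\text{for all vector fields }\varphi\in C_c^\infty .\tag{S}$$
By integration by parts and the Riesz theorem, this is the usual definition with a weak gradient. It shows that $\mathcal F(\cdot\,\|\,q)$ is lower semicontinuous under weak convergence.

*Notation.* We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The symbols $\lesssim$ and $\asymp$ hide universal constants. The Gibbs inequality is $\mathbb E_\nu f\le\mathrm{KL}(\nu\,\|\,\mu)+\log\mathbb E_\mu e^f$. Optimizing it over linear functions gives
$$\log\mathbb E_\mu e^{v\cdot\xi}\le\tfrac c2\|v\|^2\ \text{ for all }v\quad\Longrightarrow\quad\|\mathbb E_\nu\xi\|^2\le2c\,\mathrm{KL}(\nu\,\|\,\mu).\tag{G}$$
Under the same hypothesis, $\mathbb E_\nu\|\xi\|$ is at most $\mathrm{KL}(\nu\,\|\,\mu)$ plus a constant depending only on $c$ and the dimension.

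## A Proofs for Section 2

**Proof of Lemma 2.1.** Consider the expected KL divergence between the law of $(Y_0,\dots,Y_{n-1})$ given $(Y_n,\dots,Y_N)$ and the corresponding conditional law of the noising chain. We expand it by the chain rule in two orders.

Revealing the coordinates in the order $n-1,\dots,0$ gives $K_n$. Revealing coordinate $0$ first gives the last term of the lemma, and then revealing $n-1,\dots,1$ gives $\beta_n,\dots,\beta_2$. The Markov property of $X$ identifies the reference laws in both expansions. ∎

The chain rule and data processing also give $J_j\le\sum_{k>j}\beta_k<\infty$.

**Proof of Lemma 2.2.** Let $a^2=d\hat p/d\rho_0$ and $b^2=d\,\mathrm{Law}(Y_j)/d\,\mathrm{Law}(X_j)$, with $a,b\ge0$. These densities exist because $K_{N+1}<\infty$. Let $\Pi=\mathrm{Law}(Y_0,Y_j)$ and $\mathsf Q=\mathrm{Law}(X_0,X_j)$.

By definition, $d_H(\Pi,a(x)^2\mathsf Q)=\eta_j$. Lemma 2.1 with $n=j$ and convexity give $\mathrm{KL}(\Pi\,\|\,b(y)^2\mathsf Q)\le K_j$. The triangle inequality for $d_H$ yields
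$$\|a(X_0)-b(X_j)\|_2\le\eta_j+\sqrt{K_j}.\tag{A.1}$$
For a random variable $V\ge0$, we have $\mathbb E(V-\|V\|_2)^2=2\|V\|_2(\|V\|_2-\mathbb EV)$. Hence
$$\mathrm{Var}\,V\le\mathbb E(V-\|V\|_2)^2\le2\,\mathrm{Var}\,V.\tag{A.2}$$
By Bayes' rule, $\mathcal L_j^2=\mathbb E\big(a(X_0)-\mathbb E[a(X_0)^2\mid X_j]^{1/2}\big)^2$. Applying (A.2) given $X_j$,
$$\mathbb E\,\mathrm{Var}(a(X_0)\mid X_j)\le\mathcal L_j^2\le2\,\mathbb E\,\mathrm{Var}(a(X_0)\mid X_j).\tag{A.3}$$
The right side is at most $2\|a(X_0)-b(X_j)\|_2^2$, and (A.1) finishes the proof. ∎

## B Proofs for Section 3: the overdamped bounds

Under Assumption 3.1, $P_s$ has a smooth positive density $P_s(x,y)$. We use two known inequalities. The first is local hypercontractivity (Bakry, Bolley and Gentil, 2012, Theorem 3.1). If $0<s<t$, $1<p<q$ and $(q-1)/(p-1)=\gamma(s)/\gamma(t)$, then
$$\big(P_s(P_{t-s}g)^q\big)^{1/q}\le(P_tg^p)^{1/p}\qquad\text{for all measurable }g\ge0.\tag{B.1}$$
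The second is the reverse local log-Sobolev inequality (Bakry, Gentil and Ledoux, 2014, Theorem 5.5.2). For nonzero $0\le f\in C_c^\infty$,
$$\frac{\|\nabla P_sf\|^2}{P_sf}\le2\gamma(s)\big[P_s(f\log f)-P_sf\log P_sf\big].\tag{B.2}$$

### B.1 The last step

Put $\xi(x,y)=\nabla_x\log P_{s_1}(x,y)$.

**Lemma B.1.** *For any noising kernel with a smooth positive density, if $\xi(Y_0,Y_1)$ is integrable, then*
$$\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}\le\sqrt{\mathcal F_{\rm last}}+\big\|\mathbb E[\xi(Y_0,Y_1)\mid Y_0]\big\|_2 .$$

*Proof.* The law of $X_0$ given $X_1=y$ has score $\nabla\log\rho_0+\xi(\cdot,y)$. Apply (S) given $Y_1,\dots,Y_N$, take expectations, and use Cauchy–Schwarz:
$$\big|\mathbb E[(\nabla\cdot\varphi+\varphi\cdot\nabla\log\rho_0)(Y_0)]+\mathbb E[\varphi(Y_0)\cdot\xi(Y_0,Y_1)]\big|\le\sqrt{\mathcal F_{\rm last}}\,\|\varphi(Y_0)\|_2 .$$
The second expectation is at most $\|\varphi(Y_0)\|_2\|\mathbb E[\xi\mid Y_0]\|_2$ in absolute value. Now use (S) for $\hat p$. ∎

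**Lemma B.2.** *Under Assumption 3.1, $\xi(Y_0,Y_1)$ is integrable and $\|\mathbb E[\xi(Y_0,Y_1)\mid Y_0]\|_2^2\le2\gamma_1J_1$.*

*Proof.* Fix $x$, a vector $v$, and a smooth compactly supported cutoff $0\le\chi\le1$. Let $f=\chi e^{v\cdot\xi(x,\cdot)}$ and $z=P_{s_1}f(x)$. Put $\nu=fP_{s_1}(x,\cdot)/z$ and $I=\mathrm{KL}(\nu\,\|\,P_{s_1}(x,\cdot))$.

At the point $x$, inequality (B.2) reads $\|\mathbb E_\nu\xi\|^2\le2\gamma_1I$. Since $\log\chi\le0$,
$$\log z\le v\cdot\mathbb E_\nu\xi-I\le\|v\|\sqrt{2\gamma_1I}-I\le\tfrac12\gamma_1\|v\|^2 .$$
Letting $\chi\uparrow1$ gives the hypothesis of (G) for $\mu=P_{s_1}(x,\cdot)$ and $c=\gamma_1$. Apply (G) to $\mathrm{Law}(Y_1\mid Y_0=x)$ and average over $x$. ∎

### B.2 Propagation across noise levels

**Lemma B.3.** *Under Assumption 3.1, every sequence $0<A_{j+1}\le\dots\le A_{N+1}$ satisfies*
$$\gamma_jJ_j\le\Big(\sum_{k>j}A_k\Delta_k\Big)\Big(\sum_{k>j}\frac{\beta_k}{A_k}\Big).$$

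*Proof.* We first prove a one-step inequality. Fix $2\le k\le N$ and $r>0$. Put $p=1+r$ and $q=1+r\gamma_{k-1}/\gamma_k$. The conjugate exponent of $q$ is $q'=1+\gamma_k/(r\gamma_{k-1})$.

Fix $x$. Let $f^{q'}$ be the density of $\mathrm{Law}(Y_{k-1}\mid Y_0=x)$ with respect to $Q_{k-1}(x,\cdot)$. Let $g^p$ be the density of $\mathrm{Law}(Y_k\mid Y_0=x)$ with respect to $Q_k(x,\cdot)$. Hölder's inequality and (B.1) give
$$\mathbb E[f(X_{k-1})g(X_k)\mid X_0=x]\le1 .$$
Apply the Gibbs inequality to $\log f+\log g$ under $\mathrm{Law}(Y_{k-1},Y_k\mid Y_0=x)$, and average over $x\sim\hat p$. By the chain rule and convexity, the averaged KL divergence of this pair is at most $J_k+\beta_k$. Thus $J_{k-1}/q'+J_k/p\le J_k+\beta_k$, which is
$$\gamma_{k-1}J_{k-1}\le\Big(\gamma_{k-1}+\frac{\gamma_k}r\Big)\Big(\frac r{1+r}J_k+\beta_k\Big).\tag{B.3}$$

We now choose $r$. By continuity, we may assume that $(A_k)$ is strictly increasing. Let $S_k=\sum_{l>k}A_l\Delta_l$. Since $\sum_{l>k}\Delta_l=\gamma_k$, we have $S_k>\gamma_kA_k$ for $j<k\le N$. So there is $r>0$ with $(1+r)/r=S_k/(\gamma_kA_k)$. For this $r$,
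$$\gamma_{k-1}+\frac{\gamma_k}r=\Delta_k+\frac{S_k}{A_k}=\frac{S_{k-1}}{A_k},$$
and (B.3) becomes
$$\frac{\gamma_{k-1}J_{k-1}}{S_{k-1}}\le\frac{\gamma_kJ_k}{S_k}+\frac{\beta_k}{A_k}.$$
Sum over $j<k\le N$ and use $\gamma_NJ_N/S_N=\beta_{N+1}/A_{N+1}$. ∎

**Lemma B.4.** *Let $\Delta_k>0$ with $\sum_{k>j}\Delta_k=\gamma_j$, and let $(D_k)$ satisfy (3.1). Suppose $V\ge0$ satisfies*
$$V^2\le2\Big(\sum_{k>j}A_k\Delta_k\Big)\Big(\sum_{k>j}\frac{\beta_k}{A_k}\Big)$$
*for all positive nondecreasing $(A_k)$. Then $V\le\sum_{k>j}D_k\Delta_k+\sqrt{2\gamma_jK_j}$.*

*Proof.* Put $S=\sum_{k>j}D_k\Delta_k$ and $A_k=D_k+c$ with $c>0$. Lemma 2.1 gives $\sum_{k=j+1}^n\beta_k\le K_j+\sum_{k=j+1}^n\kappa_k$ for every $n>j$. The weights $1/A_k$ are nonincreasing, so summation by parts gives
$$\sum_{k>j}\frac{\beta_k}{A_k}\le\frac{K_j}{A_{j+1}}+\sum_{k>j}\frac{\kappa_k}{A_k}\le\frac{K_j}c+\frac S2 .$$
Hence $V^2\le(S+c\gamma_j)(S+2K_j/c)$. Take $c=\sqrt{2K_j/\gamma_j}$, or let $c\downarrow0$ if $K_j=0$. ∎

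Together, Lemmas B.3 and B.4 show that, for any data law,
$$\sqrt{2\gamma_jJ_j}\le\sum_{k>j}D_k\Delta_k+\sqrt{2\gamma_jK_j}.\tag{B.4}$$

### B.3 Proof of Theorem 3.2

**Upper bound.** Combine Lemmas B.1 and B.2 with (B.4) at $j=1$.

**Sharpness.** We treat a linear process $dZ_s=-GZ_s\,ds+\Sigma\,dW_s$, so that the construction also serves Section 5. Here $e^{sG}Z_s=Z_0+M_s$, where $M$ is a Gaussian martingale independent of $Z_0$. Write its covariance as $\Gamma(s)^{-1}$. For $U=\frac m2\|x\|^2$ we have $\Gamma(s)=\gamma(s)I_d$. Put
$$\xi_k=\Gamma_kM_{s_k}=\nabla_x\log P_{s_k}(X_0,X_k),\qquad\theta_k=\Gamma_ke^{s_kG}X_k=\Gamma_kX_0+\xi_k,$$
where $\Gamma_k=\Gamma(s_k)$. Set $\Gamma_{N+1}$, $\xi_{N+1}$ and $\theta_{N+1}$ to zero. For $k\le l$ we have $\mathrm{Cov}(\xi_k,\xi_l)=\Gamma_l$. Therefore
$$\xi_{k-1}-\xi_k\sim N(0,\Gamma_{k-1}-\Gamma_k),\quad\text{independently of }X_0,\xi_k,\dots,\xi_N .\tag{B.5}$$

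Take $\rho_0=N(0,\sigma^2I)$. The exact step from $\theta_k$ to $\theta_{k-1}$ is Gaussian. Its mean is linear in $\theta_k$, and its covariance is a constant matrix that dominates $\Gamma_{k-1}-\Gamma_k$.

Let $u_k$ be a unit eigenvector of $\Gamma_{k-1}-\Gamma_k$ for its largest eigenvalue $\Delta_k$. For $2\le k\le N+1$, let the sampler take the exact step and add $D_k\Delta_ku_k$ to $\theta_{k-1}$. Then $\kappa_k\le\frac12D_k^2\Delta_k$. Let the last step be exact.

These shifts leave all covariances unchanged. Exact steps preserve the expectation of the posterior mean $(\sigma^{-2}I+\Gamma_k)^{-1}\theta_k$. Hence $\hat p=N(\mu,\sigma^2I)$ with $\mu=\sum_k(\sigma^{-2}I+\Gamma_{k-1})^{-1}D_k\Delta_ku_k$, and
$$\sqrt{\mathcal F(\hat p\,\|\,\rho_0)}=\frac{\|\mu\|}{\sigma^2}\longrightarrow\Big\|\sum_kD_k\Delta_ku_k\Big\|\qquad(\sigma\to0).\tag{B.6}$$
In the overdamped case all $u_k$ can be taken equal. ∎

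### B.4 Proof of Corollary 3.3

We may assume that $H_0$ and $\int D$ are finite. Observe the process at noise times $0<s_1<\dots<s_N=T$. Since $|\gamma'(s)|=m^2/(2\sinh^2(ms))$, Girsanov's entropy bound gives
$$\kappa_k\le\int_{s_{k-1}}^{s_k}\mathbb E\|e_s\|^2ds\le\frac12\int_{\gamma_k}^{\gamma_{k-1}}D^2\,d\gamma\qquad(\gamma_0=\infty).$$
Thus $D_k=D(\gamma_k)$ for $k\le N$, together with $D_{N+1}=D(\gamma_N)+\sqrt{2H_0/\gamma_N}$, is an error profile.

Replace the last step by the exact one. The new output law $\hat p^{(s_1)}$ does not depend on $s_2,\dots,s_{N-1}$. Apply (3.2), refine the grid on $[s_1,T]$, and use $D(\gamma_N)\gamma_N\le\int_0^{\gamma_N}D$. This proves the claimed bound for $\hat p^{(s_1)}$.

Since $D$ is nonincreasing and integrable, $\mathrm{KL}(\hat p\,\|\,\hat p^{(s_1)})\le\kappa_1\to0$ as $s_1\to0$. Lower semicontinuity of $\mathcal F$ completes the proof. ∎

### B.5 Proof of Theorem 3.4

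By (B.4), $\sqrt2(\sqrt{J_j}+\sqrt{K_j})\le B_j$. Lemma 2.2 gives the first claim. For the functions $a,b$ in (A.1), we also obtain $2\|a(X_0)-b(X_j)\|_2^2\le B_j^2$.

For the second claim, write $P=P_{s_j}$, and let the subscript $\theta$ mean $X_0\sim\rho^\theta$. The exponential moment bound in Lemma B.2, taken at time $s_j$, shows that $\nabla_x\log P(x,\cdot)$ has mean zero and covariance at most $\gamma_jI$ under $P(x,\cdot)$. Hence $\|\nabla Pg\|^2\le\gamma_j(Pg^2-(Pg)^2)$ for $g\in C_c^\infty$. The Poincaré inequality gives
$$\mathrm{Var}_\theta(Pg)\le\sigma^2\gamma_j\,\mathbb E_\theta\mathrm{Var}(g(X_j)\mid X_0).$$
For Gaussian noise, this is the $\chi^2$ contraction of Y. Chen et al. (2022). By density it holds for all $g\in L^2(\rho^\theta P)$, and so for $g=b$ and almost every $\theta$.

We have $\mathbb E_\theta(a(X_0)-b(X_j))^2=\mathbb E_\theta(a-Pb)^2+\mathbb E_\theta\mathrm{Var}(b(X_j)\mid X_0)$. The triangle inequality for standard deviations and Cauchy–Schwarz then give
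$$\mathrm{Var}_\theta(a)\le(1+\sigma^2\gamma_j)\,\mathbb E_\theta(a(X_0)-b(X_j))^2 .$$
Set $w'(d\theta)=(\mathbb E_\theta a^2)\,w(d\theta)$. Since $\hat p=\int a^2\rho^\theta\,w(d\theta)$, data processing and (A.2) yield
$$d_H\Big(\hat p,\int\rho^\theta w'(d\theta)\Big)^2\le\int\mathbb E_\theta\big(a-(\mathbb E_\theta a^2)^{1/2}\big)^2w(d\theta)\le2\int\mathrm{Var}_\theta(a)\,w(d\theta)\le(1+\sigma^2\gamma_j)B_j^2 .\qquad∎$$

## C Proofs for Section 4: the overdamped sampler

**Proof of Theorem 4.1.** Put $v=e^{2h}-1$. Then $v\le2.5h$ and $Lv\le\frac14$. Fix $k$ and $Y_k=y$. The numerical and exact transition laws are
$$\nu=N\big(e^hy+ve^{-h}\hat{\mathsf s}_k(y),\,vI_d\big),\qquad\mu(dx)\propto\rho_{s_{k-1}}(x)\,e^{-\|x-e^hy\|^2/(2v)}dx .$$
Their relative score at $x$ is $e^{-h}\hat{\mathsf s}_k(y)-\mathsf s_{k-1}(x)$, so $\phi^2=\mathcal F(\nu\,\|\,\mu)$ is finite. Differentiating the convolution formula for $\rho_{s_k}$ gives $e^{-h}\mathsf s_k(y)=\mathbb E_\mu\mathsf s_{k-1}$.

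The law $\mu$ is $\frac3{4v}$-strongly log-concave. The log-Sobolev, Talagrand and Poincaré inequalities give
$$\mathrm{KL}(\nu\,\|\,\mu)\le\tfrac23v\phi^2,\qquad W_2(\nu,\mu)\le\tfrac43v\phi,\qquad\mathrm{tr}\,\mathrm{Cov}(\mu)\le\tfrac43dv .$$
Couple $V\sim\nu$ and $V'\sim\mu$ optimally. Then
$$\begin{aligned}\phi&\le\|\hat{\mathsf s}_k(y)-\mathsf s_k(y)\|+\|\mathbb E_\mu\mathsf s_{k-1}-\mathsf s_{k-1}(V')\|_2+\|\mathsf s_{k-1}(V')-\mathsf s_{k-1}(V)\|_2\\&\le\|\hat{\mathsf s}_k(y)-\mathsf s_k(y)\|+L\sqrt{4dv/3}+\phi/3 .\end{aligned}$$
Absorb the last term and average over $Y_k$. With $\phi_k=\varepsilon_k+L\sqrt{dh}$,
$$\kappa_k\lesssim h\big(\mathbb E\|\hat{\mathsf s}_k(Y_k)-\mathsf s_k(Y_k)\|^2+L^2dh\big)\le h\phi_k^2,\qquad\mathcal F_{\rm last}+\gamma_1\kappa_1\lesssim\phi_1^2 .\tag{C.1}$$

For $2\le k\le N$ we have $\Delta_k\asymp h/\sinh^2(kh)$. For a large universal constant $c$, an error profile is therefore given by $D_k=c\,\phi_k\sinh(kh)$ and $D_{N+1}=c\,\phi_N\sinh T+\sqrt{2H_0/\gamma_N}$. It satisfies $D_k\Delta_k\lesssim h\phi_k/\sinh(kh)$ for $k\le N$. Also
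$$\gamma_N\sinh T=\tfrac12e^{-T}\lesssim\sum_{k>N}\frac h{\sinh(kh)} .$$
Now (3.2) gives the first claim. The second follows from $\sum_{k\ge1}h/\sinh(kh)\lesssim\log(1/h)$. ∎

**Proof of Proposition 4.3.** Let $\rho_0^\pm=N(\pm R,1)$. Then $\rho_s^\pm=N(\pm a,1)$ with $a=Re^{-s}$. Let $\hat{\mathsf s}_s(x)=-x+a\tanh(ax)$, the score of the equal mixture. Since $(1-\tanh u)^2\le4e^{-u}$, its mean-square error under $\rho_s^+$ is at most $4a^2e^{-a^2/2}\le3$. The same holds under $\rho_s^-$ by symmetry.

For any $p$, the relative scores with respect to $\rho_0^+$ and $\rho_0^-$ differ by the constant $2R$. One of them therefore has $L^2(p)$ norm at least $R$. ∎

**Proof of Remark 4.4.** Let $I_k=\mathrm{KL}(\mathrm{Law}(Y_k)\,\|\,\rho_{s_k})$. The Gibbs inequality gives $\mathbb E\|\hat{\mathsf s}_k(Y_k)-\mathsf s_k(Y_k)\|^2\le\varepsilon^2(1+I_k)$. By the chain rule and (C.1),
$$I_{k-1}-I_k\le\kappa_k\lesssim h\varepsilon^2(1+I_k)+L^2dh^2 .$$
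As $\varepsilon^2T\le1$, the discrete Gronwall inequality gives $1+I_k\lesssim1+H_0+L^2dhT$. ∎

## D Proofs for Section 5: the underdamped bounds

**Proof of Theorem 5.1.** Let $\hat\xi_k=\nabla_x\log P_{s_k}(Y_0,Y_k)$ and $\hat\xi_{N+1}=0$. By (B.5), the increment $\xi_{k-1}-\xi_k$ has law $N(0,\Gamma_{k-1}-\Gamma_k)$ under the reference measure in the definition of $\beta_k$. Apply (G) given $Y_0,Y_k,\dots,Y_N$, and then Jensen's inequality. This shows that $\hat\xi_{k-1}-\hat\xi_k$ is integrable and
$$\|\mathbb E[\hat\xi_{k-1}-\hat\xi_k\mid Y_0]\|_2\le\sqrt{2\Delta_k\beta_k}.$$
Summing, $V=\|\mathbb E[\hat\xi_1\mid Y_0]\|_2\le\sum_{k\ge2}\sqrt{2\Delta_k\beta_k}$. By Cauchy–Schwarz, $V$ satisfies the hypothesis of Lemma B.4 with $j=1$. Lemma B.1 then gives (3.2).

For the lower bound, use (B.6). The matrices $\Gamma_k$ have scalar blocks, so every $u_k$ can be chosen in the plane of the first position and velocity coordinates. Since $|u_{k,1}|+|u_{k,2}|\ge1$, some $i\in\{1,2\}$ has $\sum_kD_k\Delta_k|u_{k,i}|\ge\frac12\sum_kD_k\Delta_k$. Choose the signs of the $u_k$ so that all $u_{k,i}\ge0$. ∎

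**Proof of Corollary 5.2.** For OU noise, $|\gamma'(s)|\asymp s^{-2}$ on $(0,1]$. For critical damping, work with the $2\times2$ blocks. From $e^{sC}E=e^s(-s,1+s)^\top$ we get, entrywise up to factors $1+O(s)$,
$$\Gamma(s)^{-1}=\begin{pmatrix}\frac43s^3&-2s^2\\-2s^2&4s\end{pmatrix},\qquad\Gamma(s)=\begin{pmatrix}3s^{-3}&\frac32s^{-2}\\\frac32s^{-2}&s^{-1}\end{pmatrix}.$$
We have $-\Gamma'=4ww^\top$ with $w=\Gamma e^{sC}E$. This vector is continuous and never zero, and $\|w(s)\|\sim\frac32s^{-2}$ as $s\to0$. Hence $-\mathrm{tr}\,\Gamma'(s)\asymp s^{-4}$ on $(0,1]$. The norm of a positive semidefinite $2\times2$ matrix is within a factor of two of its trace.

Put $\ell=1$ for OU noise and $\ell=2$ for critical damping. Then $\Delta_k\asymp N^{-1}s_k^{-2\ell}$ for $2\le k\le N$, and $\Delta_{N+1}\asymp1$. Let $D_k=c\,\varepsilon s_k^\ell$ and $D_{N+1}=c\,\varepsilon$.

For a large universal $c$, this is a profile for every sampler in the class. For a small universal $c$, every sampler with this profile and an exact last step belongs to the class. Theorems 3.2 and 5.1 show that the supremum is of order
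$$\varepsilon\Big(1+\frac1N\sum_{k=2}^Ns_k^{-\ell}\Big).$$
This is of order $\varepsilon\log N$ for $\ell=1$ and $\varepsilon N$ for $\ell=2$. ∎

## E Proofs for Section 6: masked diffusion

**Proof of Theorem 6.1.** Let $M_k$ be the set of masked positions of $Y_k$. Since the step errors are finite, $Y_k$ is $Y_0$ with $M_k$ masked, and $M_1\subset\dots\subset M_n$ with $|M_k|=k$. Let $u_k^x$ be the law of a uniform element of $M_k$ given $Y_0=x$. Then $u_n^x$ is uniform on all positions, and $\eta_1^2=\mathbb E\,d_H(u_1^{Y_0},u_n^{Y_0})^2$.

Fix $1\le l<k$. In the noising chain, given the sequence and the set masked at level $k$, the set masked at level $l$ is a uniform $l$-subset of it. The chain rule, data processing and Lemma 2.1 give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(M_l\mid Y_0,M_k)\,\|\,\text{uniform }l\text{-subset of }M_k\big)\le\sum_{i=l+1}^k\beta_i\le K_k .\tag{E.1}$$

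Condition on $(Y_0,M_k)$, and let $u$ be the law of a uniform element of $M_l$. The numbers $k\,u(i)$ for $i\in M_k$ have mean one. By Maclaurin's inequality, the average of $\prod_{i\in A}k\,u(i)$ over all $l$-subsets $A\subset M_k$ is at most one. The Gibbs inequality shows that the divergence inside (E.1) is at least
$$\mathbb E\Big[\sum_{i\in M_l}\log(k\,u(i))\,\Big|\,Y_0,M_k\Big]=l\,\mathrm{KL}(u\,\|\,\mathrm{Unif}(M_k)).$$
Averaging over $M_k$ and using joint convexity, $\mathbb E\,\mathrm{KL}(u_l^{Y_0}\,\|\,u_k^{Y_0})\le K_k/l$.

Apply this with $(l,k)=(k_{j-1},k_j)$, where $k_j\le2k_{j-1}$. The triangle inequality gives $\eta_1\le\sum_{j\ge1}\sqrt{2K_{k_j}/k_j}$. Lemma 2.2 completes the proof. ∎

**Proof of Theorem 6.2.** *Upper bounds.* We always have $\mathcal L_1^2\le2$. For random order, use Theorem 6.1 with $\kappa_k\le\varepsilon^2$. For left-to-right decoding, (A.3) gives
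$$\mathcal L_1^2\le2\,d_H(\hat p,\rho_0)^2\le2\,\mathrm{KL}(\hat p\,\|\,\rho_0)\le2n\varepsilon^2 .$$

*Lower bound, left to right.* Write the tokens as $\pm1$ and let $\rho_0$ be uniform. In every context, let the model output the product of the visible tokens with probability $(1+\varepsilon)/2$. Its $\chi^2$ divergence from the truth is $\varepsilon^2$, so it is $\varepsilon$-accurate.

Decoding from left to right gives the density $a(x)^2=\prod_{t=1}^n(1+\varepsilon z_t)$, where $z_t=x_1\cdots x_t$. Under $\rho_0$ the $z_t$ are independent uniform signs, and flipping $x_i$ flips $z_i,\dots,z_n$. Hence
$$\mathbb E_{\rho_0}\mathrm{Var}(a\mid x_{-i})=\tfrac12\big(1-(1-\varepsilon^2)^{(n-i+1)/2}\big).$$
Averaging over $i$ and using (A.3) gives $\mathcal L_1^2\gtrsim\min\{1,n\varepsilon^2\}$.

*Lower bound, random order.* Take an urn with $(n+1)/2$ ones and $(n+1)/2$ zeros, and let $\rho_0$ be the law of $n$ draws without replacement. When $k$ positions are masked, let $\pi_k$ be the fraction of ones among the $k+1$ unseen balls. This is the true conditional probability of a one at any masked position. Put $v_k=\pi_k(1-\pi_k)$.

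Let $\ell_n=\sum_{k\le n}1/k$ and $t=\min\{\varepsilon,1/(2\ell_n)\}$. The model outputs a one with probability $\pi_k-tv_k$. Its $\chi^2$ error is $t^2v_k\le\varepsilon^2$, so it is $\varepsilon$-accurate. Removing one ball gives
$$\mathbb E[\pi_{k-1}\mid\pi_k]=\pi_k+\frac{tv_k}k,\qquad\mathbb E[v_{k-1}\mid\pi_k]=\frac{k+1}{k^2}\big(k-1+t(1-2\pi_k)\big)v_k .$$
For $k\ge2$, the second expression is at least $(1-k^{-2})(1-\frac t{k-1})v_k$. Now $v_n=\frac14$, $\prod_{k\ge2}(1-k^{-2})=\frac12$ and $t\ell_n\le\frac12$. Hence $\mathbb Ev_k\ge\frac1{16}$ for all $k\ge1$. The leftover ball is therefore a one with probability $\mathbb E\pi_0=(1+\delta)/2$, where
$$\delta=2t\sum_{k=1}^n\frac{\mathbb Ev_k}k\ge\frac{t\ell_n}8 .$$

The law $\rho_0$ is uniform on two adjacent Hamming slices of equal size. The output law is exchangeable, so $\hat p/\rho_0$ equals $1+\delta$ on one slice and $1-\delta$ on the other. At each point of the support, flipping any of $(n+1)/2$ coordinates moves to the other slice. For these coordinates the true conditional is $(\frac12,\frac12)$, and the output's conditional is $(\frac{1+\delta}2,\frac{1-\delta}2)$. Since $d_H\ge\mathrm{TV}$,
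$$\mathcal L_1^2\ge\frac{\delta^2}8\gtrsim\min\{1,\varepsilon^2\log^2n\}.\qquad∎$$
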